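\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\Sp}{\mathbb{S}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\title{\textbf{Excess bandwidth formulas for positively curved bodies and convex polytopes in high-frequency scattering}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The fast multipole method (FMM) for scattering problems rests on separable expansions of the Helmholtz kernel. We study the least number of terms with which any such expansion reaches relative error $e^{-A}$, when the sources fill a convex body $K\subset\R^d$, $d\ge2$, and the targets are all points beyond a fixed distance from $K$. Its first two asymptotic terms are determined as the wave number $k\to\infty$ with $A/\ln k\to\infty$ and $A/k\to0$. The first term is the familiar multiple of $|\partial K|k^{d-1}$. For a $C^2$ boundary with positive principal curvatures, the second is $A^{2/3}k^{d-5/3}$ times an explicit curvature integral. This extends the excess bandwidth formula from balls to all such bodies. For a polytope the second term is much smaller: it is an explicit multiple of $k^{d-2}A\ln(k/A)$. In particular, we obtain the optimal truncation numbers of square and cubic FMM cells to second order in this regime.
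\end{abstract}

\section{Introduction}
The fast multipole method (FMM) for scattering problems \cite{R1,R2} sorts the sources into cells and replaces the field of each cell by a short separable expansion. The number of terms kept, which we call the truncation number, controls both the accuracy and the cost of the method. A basic question is how this number has to depend on the wave number $k$, on the error $\varepsilon=e^{-A}$ and on the cell.

The classical expansions come from the addition theorems of Graf and Gegenbauer. Their truncation errors were estimated by Amini and Profit \cite{AP} and by Koc, Song and Chew \cite{KSC}. Meng \cite{Meng} gave explicit bounds for the expansions and translations in 2-D, and derived convergence orders for square cells once the order exceeds $k$ times the distance between the cells. At high frequency, the order for a cell of circumradius $R$ is commonly chosen by the excess bandwidth formula \cite{CJMS}
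\begin{equation}\label{ebf}
p\approx kR+\tfrac12(3A)^{2/3}(kR)^{1/3}.
\end{equation}
Carayol and Collino \cite{CC} proved estimates of this type for the Jacobi--Anger and Gegenbauer series. These results concern particular series. They do not say how many terms the cell itself requires, and (\ref{ebf}) depends on the cell only through its circumscribed ball.

The number of terms required by an arbitrary expansion is known in antenna theory as the number of degrees of freedom of the radiated field \cite{BF}. For a convex source its leading term is proportional to the surface area; see Bucci, Gennarelli and Savarese \cite{BGS}, and the shadow area law of Gustafsson \cite{Gus}. Engquist and Zhao \cite{EZ} proved upper and lower bounds by powers of $k$ for separable approximations in several geometries. The leading term, however, does not depend on the accuracy, which enters through the second term. For time and frequency limiting operators at a fixed threshold, a logarithmic second term was found by Landau and Widom \cite{LW}, and in higher dimensions by Sobolev \cite{Sob}. We know of no earlier determination of the second term for the Helmholtz kernel on a general curved body or on a polytope.

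This paper finds that term, with matching upper and lower bounds and in every dimension, in the regime $\ln k\ll A\ll k$. In 3-D the least truncation number $N$ satisfies
\[
N=\frac{|\partial K|k^2}{4\pi}+(1+o(1))\frac{(3A)^{2/3}k^{4/3}}{8\pi^2}
\int_{\partial K}\int_0^{2\pi}(\kappa_1\cos^2\phi+\kappa_2\sin^2\phi)^{2/3}\dd\phi\dd S
\]
for a convex $C^2$ body with principal curvatures $\kappa_1,\kappa_2>0$, and
\[
N=\frac{|\partial K|k^2}{4\pi}+(1+o(1))\frac{2E}{\pi^3}\,kA\ln\frac kA
\]
for a convex polyhedron with total edge length $E$. The proof counts beams. Sources of size $e^A$ in $K$ can radiate a beam of unit size that passes slightly outside $K$, and we determine the largest distance at which this is possible. Counting eigenvalues with wave packets is an established idea; see, e.g., Israel \cite{Isr}. Here the layer to be resolved is very thin. We therefore focus each beam near its point of closest approach to $K$, and add up the beams by an exact flux identity.

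Section 2 defines the truncation number and reduces it to a count of singular values. Section 3 gives the bounds for a single beam. Section 4 proves the main results, Theorems 3 and 4, and applies them to the cells of a tree.

\section{Truncation number for scattering problems}
Let $d\ge2$ and $n=d-1$. Denote by $\Sp$ the unit sphere of $\R^d$ and by $V_n$ the volume of the unit ball of $\R^n$. Let $K\subset\R^d$ be a compact convex set with $0$ in its interior. We consider two cases:
\begin{itemize}
\item[(C)] $\partial K$ is of class $C^2$ and all its principal curvatures are positive;
\item[(P)] $K$ is a polytope.
\end{itemize}
Put $h(\eta)=\max_{y\in K}\eta\cdot y$, and $h_y(\eta)=h(\eta)-\eta\cdot y\ge0$ for $y\in K$. In case (C), let $W$ be the Weingarten map at $y\in\partial K$ and let $\kappa(y,\omega)=W\omega\cdot\omega$ be the normal curvature in the unit tangent direction $\omega$. Then $h$ is $C^2$ away from $0$, and its Hessian at the outer normal $\nu$ of $y$ is $W^{-1}$ on $\nu^\perp$ and zero on $\nu$ \cite[Section 2.5]{Sch}. In case (P), $\nu_f$ is the outer unit normal of the facet $f$, and a \emph{ridge} is a face of dimension $d-2$. Zero-dimensional volume means counting measure.

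The outgoing fundamental solution of the Helmholtz equation is
\[
G(x)=\frac{\ii}{4}\Big(\frac{k}{2\pi|x|}\Big)^{d/2-1}H^{(1)}_{d/2-1}(k|x|).
\]
Fix $D_0>0$. The \emph{optimal truncation number} $N(k,\varepsilon)$ is the least $N$ for which there are functions $a_j$, and continuous functions $b_j$ on $K$, such that
\begin{equation}\label{defN}
\Big|G(x-y)-\sum_{j=1}^Na_j(x)b_j(y)\Big|\le\varepsilon|G(x-y)|,\qquad y\in K,\quad\dist(x,K)\ge D_0.
\end{equation}
We write $\varepsilon=e^{-A}$ and work along an arbitrary sequence of pairs $(k,A)$ with
\begin{equation}\label{regime}
k\to\infty,\qquad A/\ln k\to\infty,\qquad a:=A/k\to0.
\end{equation}
All estimates are asserted sufficiently far along this sequence. The positive constants $C,c$ are independent of $k$ and $A$.

Define the far-field operator $T:L^2(K)\to L^2(\Sp)$ by
\[
Tf(\omega)=\int_Kf(y)e^{-\ii k\omega\cdot y}\dd y.
\]
Let $M(k,A)$ be the number of its singular values that are at least $e^{-A}$. Let $\Pi$ be the orthogonal projection of $L^2(\Sp)$ onto the corresponding singular functions, so that $M(k,A)=\operatorname{tr}\Pi$.

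We always write $\zeta=\xi+\ii\eta$ for a point of $\C^d$, and the dot product is bilinear. Let $Q=\{\zeta:\zeta\cdot\zeta=1\}$. Note that $\xi\cdot\eta=0$ on $Q$. Let $\mathcal F$ be the class of entire functions with
\[
|F|\le1\ \text{ on }\Sp,\qquad |F(\zeta)|\le e^{A+kh(\eta)}\ \text{ on }\C^d.
\]
Then
\begin{equation}\label{class}
\|Tf\|\le1\ \text{ and }\ \|f\|\le e^A\quad\Longrightarrow\quad k^{-C}Tf\in\mathcal F.
\end{equation}
The growth condition is immediate. For the bound on $\Sp$, note that $Tf$ differs there by at most $1$ from a Taylor polynomial of degree $O(k)$, and that such a polynomial satisfies $\|P\|_{L^\infty(\Sp)}\le Ck^{n/2}\|P\|_{L^2(\Sp)}$. From (\ref{class}) and the singular value decomposition, for $g\in L^2(\Sp)$ and $f\in L^2(K)$,
\begin{equation}\label{two}
\|\Pi g\|\le k^C\sup_{F\in\mathcal F}|\langle F,g\rangle|,\qquad
\|(I-\Pi)g\|\le\|g-Tf\|+e^{-A}\|f\|.
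\end{equation}

We study $F\in\mathcal F$ along complex rotations. Given a real skew-symmetric matrix $L$, a direction $\omega\in\Sp$ and a point $y\in K$, put
\begin{equation}\label{defv}
v(\theta)=k^{-1}\ln|F(\zeta)|-\eta\cdot y,\qquad \zeta=e^{\theta L}\omega,\quad\theta=\alpha+\ii t.
\end{equation}
This function is subharmonic, and
\begin{equation}\label{vb}
v\le0\ \text{ for }t=0,\qquad v\le a+h_y(\eta)\ \text{ everywhere}.
\end{equation}

\begin{lemma}\label{Lstrip}
Let $s_1,s_2,B>0$ and $0<t_1\le\infty$. Suppose that $v$ is subharmonic on $\C$, that $v\le B$ for $-s_1\le\alpha\le s_2$, $0\le t\le t_1$, and that $v\le0$ on the horizontal sides of this rectangle or half-strip. Then
\[
v(\ii t)\le\frac{2B}{\pi}\Big(\frac1{s_1}+\frac1{s_2}\Big)t,\qquad 0\le t\le t_1.
\]
\end{lemma}
\begin{proof}
The harmonic function $\frac{2B}{\pi}\big(\arctan\frac{t}{s_1+\alpha}+\arctan\frac{t}{s_2-\alpha}\big)$ is nonnegative and is at least $B$ on the vertical sides. It majorizes $v$ by the maximum principle for subharmonic functions bounded above.
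\end{proof}

Put $r_0=a^{1/3}$ in case (C) and $r_0=a^{1/2}$ in case (P).

\begin{lemma}\label{Lgrowth}
For $F\in\mathcal F$ and $\zeta\in Q$, we have $k^{-1}\ln|F(\zeta)|\le h(\eta)+C(a/r_0)|\eta|$.
\end{lemma}
\begin{proof}
Every point of $Q$ is $\omega\cosh t+\ii\nu\sinh t$ with $\omega,\nu$ orthonormal and $t\ge0$. In (\ref{defv}) take $e^{\theta L}\omega=\omega\cos\theta+\nu\sin\theta$, and take $y$ with $h_y(\nu)=0$. On this curve $\eta=(\nu\cos\alpha-\omega\sin\alpha)\sinh t$. For $0\le t\le1$, therefore, $h_y(\eta)\le C\alpha^2t$ in case (C) and $h_y(\eta)\le C|\alpha|t$ in case (P). In both cases $v\le C'a$ for $|\alpha|\le r_0$, $0\le t\le r_0$. Lemma \ref{Lstrip}, applied to $v-C'at/r_0$, gives $v(\ii t)\le Cat/r_0$ for $t\le r_0$. For $t\ge r_0$ this follows from $v(\ii t)\le a$. Finally, $t\le\sinh t=|\eta|$.
\end{proof}

The next lemma shows that near targets need essentially no more terms than targets at infinity.

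\begin{lemma}\label{Lred}
We have $M(k,A-C)\le N(k,e^{-A})\le M(k+1,A+C\ln k)$.
\end{lemma}
\begin{proof}
Divide (\ref{defN}) by $G(x)$ and let $x\to\infty$ in the direction $\omega$. This shows that $e^{-\ii k\omega\cdot y}$ is within $\varepsilon$ of the span of the $b_j$ in $C(K)$. Hence $\|Tf\|\le C\varepsilon\|f\|$ whenever $\int_Kfb_j=0$ for all $j$, which gives the first inequality.

For the second, let $\mathcal V\subset L^2(K)$ be the span of the first $M(k,A)$ right singular functions. They lie in the range of $T^*$, so they are restrictions of entire solutions of the Helmholtz equation. Let $f\perp\mathcal V$, $\|f\|=1$ and $U=G*f$. By (\ref{class}), $k^{-C}e^ATf\in\mathcal F$. If $\dist(x,K)\ge D_0/2$, choose $\nu\in\Sp$ with $x\cdot\nu\ge h(\nu)+D_0/2$. Weyl's plane wave representation of $G$ gives
\[
U(x)=\frac{\ii k^{n-1}}{2(2\pi)^n}\int_{\nu^\perp}e^{\ii k\zeta\cdot x}\,Tf(\zeta)\frac{\mathrm dz}{\sqrt{1-|z|^2}},\qquad\zeta=z+\sqrt{1-|z|^2}\,\nu\in Q,
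\]
where the root is $\ii\sqrt{|z|^2-1}$ for $|z|>1$. Since $a/r_0\to0$, Lemma \ref{Lgrowth} yields $|e^{\ii k\zeta\cdot x}Tf(\zeta)|\le k^Ce^{-A-kD_0|\eta|/4}$. Thus $|U(x)|\le k^Ce^{-A}$.

Take a fixed smooth $\psi$ that vanishes within distance $D_0$ of $K$ and equals $1$ near infinity. Then $\psi U=G*f_1$, where $f_1=-(\Delta+k^2)(\psi U)$ is supported in a fixed compact set, and $|f_1|\le k^Ce^{-A}$ by interior estimates. So the bound improves to $|U(x)|\le k^Ce^{-A}|x|^{-n/2}$. By duality, $G(x-\cdot)$ is within this distance of the conjugate space $\overline{\mathcal V}$ in $L^2(K)$. The difference solves the Helmholtz equation, and interior estimates on balls of radius $c/k$ give a pointwise bound of the same form on $(1-1/k)K$. Moreover, $|G(x-y)|$ is comparable to $k^{(d-3)/2}|x|^{-n/2}$. Rescaling by $1-1/k$, we obtain $N(k-1,k^Ce^{-A})\le M(k,A)$, which gives the second inequality.
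\end{proof}

To use the second bound in (\ref{two}) we must construct sources. The following lemma is a quantitative form of a standard argument in several complex variables.

\begin{lemma}\label{Ldbar}
Let $F_0$ be a smooth function on $Q$ supported in $|\zeta|\le2$. Suppose that $|F_0|\le m_0e^{kh(\eta)}$ and $|\bar\partial F_0|\le m_1e^{kh(\eta)}$. Then there is $f\in L^2(K)$ with
\[
\|f\|\le k^C(m_0+m_1),\qquad \sup_{\Sp}|Tf-F_0|\le k^Cm_1.
\]
\end{lemma}
\begin{proof}
Put $q=\zeta\cdot\zeta-1$ and $\varphi=2(k-1)h(\eta)+\ln(1+|\zeta|^2)$. Since $h$ is convex, $\ii\partial\bar\partial\varphi$ dominates the Fubini--Study form. Identify functions on the Stein manifold $Q$ with $(n,0)$-forms by means of the nowhere vanishing holomorphic form $\mathrm d\zeta/\mathrm dq$, and let $\mu$ be the associated volume. H\"ormander's $L^2$ estimate for $(n,1)$-forms \cite[Corollary 5.3]{Dem} gives a function $s$ with
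\[
\bar\partial s=\bar\partial F_0,\qquad\int_Q|s|^2e^{-\varphi}\dd\mu\le C\int_Q|\bar\partial F_0|^2e^{-\varphi}\dd\mu\le Cm_1^2.
\]
The Bochner--Martinelli formula on balls of radius $1/k$ then gives $|s|\le k^Cm_1$ on $\Sp$. By the Ohsawa--Takegoshi theorem in the form of \cite{Ohs}, the holomorphic function $F_0-s$ has an entire extension $F_1$ with
\[
\int_{\C^d}\frac{|F_1|^2e^{-\varphi}}{(1+|q|^2)^2}\le C\int_Q|F_0-s|^2e^{-\varphi}\dd\mu,
\]
where $C$ does not depend on the plurisubharmonic weight. The mean value inequality gives $|F_1|\le k^C(m_0+m_1)(1+|\zeta|)^5e^{(k-1)h(\eta)}$. Fix a smooth radial function $\psi$, supported in $K$, whose Fourier transform $\widehat\psi$ equals $1$ on $\Sp$. By the Paley--Wiener theorem \cite[Theorem 7.3.1]{Hor}, $F_1\widehat\psi=Tf$ with $f$ supported in $K$. Plancherel's formula bounds $\|f\|$.
\end{proof}

\section{Bounds on $\Pi(\chi e_x)$ and $(I-\Pi)(\chi e_x)$}
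Put $e_x(\omega)=e^{-\ii k\omega\cdot x}$. If $\chi$ is concentrated near $\omega_0\in\Sp$, then $\chi e_x$ is the far-field pattern of a beam with direction $\omega_0$ and focus $x$. In this section we decide which beams are kept by $\Pi$ and which are removed.

The angular scale $r=r(\omega_0)$ is defined by
\[
r=r_0\ \text{ in case (C)},\qquad r=\max\big\{r_0,\ \min_f|\nu_f\cdot\omega_0|\big\}\ \text{ in case (P)}.
\]
We also put $J=\lceil\sqrt{A\ln k}\,\rceil$, $\beta=(J/A)^{2/3}$, $\sigma=\beta r$ and $\Lambda=C_1J/\sigma$, with a large constant $C_1$. By (\ref{regime}),
\begin{equation}\label{par}
\ln k=o(J),\qquad\beta\to0,\qquad\beta^2A=o(J),\qquad\Lambda/k=o(a/r).
\end{equation}
A quantity is \emph{negligible} if it is $O(k^{-m})$ for every $m$, uniformly in the points and directions under consideration.

A \emph{window} at $\omega_0$ is a real $\chi\in C^\infty(\R^d)$, supported in $|\omega-\omega_0|\le2\sigma$, whose derivatives of order $l\le J$ are bounded by $C(CJ/\sigma)^l$. There are windows equal to $1$ for $|\omega-\omega_0|\le\sigma$, namely the cutoffs of Ehrenpreis \cite[Theorem 1.4.2]{Hor}. The product of a window and a coordinate function is a window. We need two further facts.

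First, let $\Gamma$ be a holomorphic map into $\C^d$ from a polydisc of radius $\sigma$ with real center $z_0$. Suppose that $\Gamma$ is real at real points and that $|\Gamma(z)-\Gamma(z_0)|\le C|z-z_0|$. If $g$ is holomorphic on the polydisc, then
\begin{equation}\label{cauchy}
\big|\partial^l\big(g\cdot(\chi\circ\Gamma)\big)(z_0)\big|\le C\Lambda^l\sup|g|,\qquad l\le J.
\end{equation}
To see this, replace $\chi$ by its Taylor polynomial of degree $J$ at $\Gamma(z_0)$. The composite is bounded by $Ce^{Cl}$ on the polydisc of radius $l\sigma/J$, and Cauchy's inequality applies.

Second, let $\psi$ be a function of at most $d$ variables, supported in a fixed ball, whose derivatives of order $l\le J$ are bounded by $B\Lambda^l$. Integration by parts gives $|\widehat\psi(z)|\le CB\min\{1,(d\Lambda/|z|)^J\}$, and hence
\begin{equation}\label{tail}
\int_{|z|>3d\Lambda}|\widehat\psi(z)|\dd z\le Bk^Ce^{-J}.
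\end{equation}

We now describe the foci. In case (P) we always assume that $\omega_0$ is not parallel to a facet. The \emph{shadow} $K_{\omega_0}$ is the orthogonal projection of $K$ onto $\omega_0^\perp$. A \emph{contact pair} $(y,\nu)$ consists of $y\in K$ and a unit vector $\nu\perp\omega_0$ with $h_y(\nu)=0$. Each point of $\partial K_{\omega_0}$ is the projection of exactly one such $y$.

In case (P), the facets of the shadow are the projections of those ridges $e=f_1\cap f_2$ for which $\nu_{f_1}\cdot\omega_0$ and $\nu_{f_2}\cdot\omega_0$ have opposite signs. We call them \emph{outline ridges}, and write $\nu_e$ for the corresponding outer unit normal of the shadow. A contact pair is \emph{regular} if $r>r_0$, $y\in e$ and $\nu=\nu_e$ for an outline ridge $e$. In case (C) every contact pair is called regular. For a regular pair, define the critical distance by
\begin{equation}\label{crit}
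\delta_*=\begin{cases}
\frac12(3a)^{2/3}\kappa(y,\omega_0)^{-1/3}&\text{in case (C)},\\[1ex]
\delta_e:=\dfrac{2a}{\pi}\Big(\dfrac1{|\nu_{f_1}\cdot\omega_0|}+\dfrac1{|\nu_{f_2}\cdot\omega_0|}\Big)&\text{in case (P)}.
\end{cases}
\end{equation}
In both cases $\delta_*\le Ca/r$. We first treat the beams that pass beyond this distance.

\begin{lemma}\label{Ldark}
Let $L$ be real and skew-symmetric with $|L\omega_0|\le1$ and $\|L\|\le1/r$, and let $b\ge\Lambda/k$. Suppose that
\[
k^{-1}\ln|F(\zeta)|-\eta\cdot x\le-bt,\qquad\zeta=e^{\ii tL}\omega,
\]
for all $F\in\mathcal F$, $0\le t\le\sigma$ and $\omega\in\Sp$ with $|\omega-\omega_0|\le2\sigma$. Then $\|\Pi(\chi e_x)\|\le k^C(\Lambda/(kb))^J$ for every window $\chi$ at $\omega_0$.
\end{lemma}
\begin{proof}
Let $D$ be differentiation along the flow $e^{\alpha L}$, which preserves the measure of $\Sp$. Since $|L\omega|\le2$ on the support of $\chi$, (\ref{cauchy}) gives $|D^l\chi|\le C\Lambda^l$. Put $\Phi(\zeta)=F(\zeta)e^{\ii k\zeta\cdot x}$ and
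\[
g(t)=\sum_{l=0}^{J-1}\frac{(\ii t)^l}{l!}\int_{\Sp}\Phi(e^{\ii tL}\omega)D^l\chi(\omega)\dd\omega.
\]
Then $g(0)=\langle F,\chi e_x\rangle$. We have $\partial_t\Phi(e^{\ii tL}\omega)=\ii D[\Phi(e^{\ii tL}\omega)]$, so after an integration by parts the derivative of the sum telescopes:
\[
g'(t)=-\ii\frac{(\ii t)^{J-1}}{(J-1)!}\int_{\Sp}\Phi(e^{\ii tL}\omega)D^J\chi(\omega)\dd\omega.
\]
As $|\Phi|\le e^{-kbt}$, it follows that $\int_0^\sigma|g'|\le C(\Lambda/(kb))^J$. Also $|g(\sigma)|\le Ce^{(\Lambda-kb)\sigma}\le C(\Lambda/(kb))^J$, because $e^{1-s}\le1/s$ and $\Lambda\sigma\ge J$. Now use (\ref{two}).
\end{proof}

\begin{theorem}\label{Tdark}
Assume {\rm(C)} or {\rm(P)}, and {\rm(\ref{regime})}. Let $\chi$ be a window at $\omega_0$, let $(y,\nu)$ be a contact pair and let $x=y+\delta\nu$.

{\rm(1)} There is $C_0$ such that $(1+\delta)^d\|\Pi(\chi e_x)\|$ is negligible for $\delta\ge C_0a/r$.

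{\rm(2)} Fix $\gamma>0$. If the pair is regular and $\delta\ge\delta_*+\gamma a/r$, then $\|\Pi(\chi e_x)\|$ is negligible.
\end{theorem}
\begin{proof}
By (\ref{par}) it suffices to verify the hypothesis of Lemma \ref{Ldark}, with $b=c\delta$ for (1) and $b=\gamma a/(4r)$ for (2). With $v$ as in (\ref{defv}), the quantity to be bounded is $v(\ii t)-\delta\,\eta\cdot\nu$. Throughout, $|\omega-\omega_0|\le2\sigma$.

\emph{Part (1) when $r=r_0$.} Let $L$ generate the rotation of the plane of $\omega_0,\nu$, with $L\omega_0=\nu$. At $\theta=\ii t$ we have $\eta=(\sinh t)L\omega$ and $|L\omega-\nu|\le2\sigma$. So $h_y(L\omega)$ is $O(\sigma^2)$ in case (C) and $O(\sigma)$ in case (P), and in both cases it is $O(a/r)$. Lemma \ref{Lgrowth} gives $v(\ii t)-\delta\,\eta\cdot\nu\le(Ca/r-\delta/2)\sinh t$, which suffices.

\emph{Part (2) in case (C).} Here $a=r^3$. Put $\rho=1/\kappa(y,\omega_0)$ and $w=\rho W\omega_0$, and define $L\zeta=(w\cdot\zeta)\nu-(\nu\cdot\zeta)w$. Then
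\[
L\omega_0=\nu,\qquad L\nu=-w,\qquad W^{-1}w\cdot w=\rho.
\]
Let $t_*=(3a/\rho)^{1/3}$, so that $\delta_*=\rho t_*^2/2$. On the rectangle $|\alpha|\le8r/\gamma$, $0\le t\le t_*$,
\[
\eta=\frac{\sinh(|w|t)}{|w|}Le^{\alpha L}\omega=t\big(\nu-\alpha w+o(r)\big),\qquad
h_y(\eta)=\tfrac12\rho\alpha^2t+o(r^2)t.
\]
By (\ref{vb}), the subharmonic function
\[
v_1=v-\rho\Big(\frac{\alpha^2t}2-\frac{t^3}6\Big)-\Big(\delta_*+\frac{\gamma r^2}4\Big)t
\]
is nonpositive for $t=0$, and is at most $a+\rho t^3/6-\delta_*t$ on the rectangle. The last expression decreases from $a$ to $0$ on $[0,t_*]$. Lemma \ref{Lstrip} gives $v_1(\ii t)\le\gamma r^2t/(2\pi)$, whence $v(\ii t)\le(\delta_*+\gamma r^2/2)t$. Since $\eta\cdot\nu=(1+o(1))t$, the claim follows.

\emph{Parts (1) and (2) in case (P) when $r>r_0$.} Let $e=f_1\cap f_2$ be an outline ridge containing $y$. Let $\omega_P$ denote the projection of $\omega$ onto the plane $P$ spanned by $\nu_{f_1},\nu_{f_2}$, and put $\lambda=|(\omega_0)_P|\ge r$. Let $L$ generate the rotation of $P$, normalized by $L\omega_0=\nu_e$. Then
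\[
\|L\|=1/\lambda,\qquad\eta=\lambda\sinh(t/\lambda)\,Le^{\alpha L}\omega.
\]
The numbers $\nu_{f_i}\cdot\omega$ and $|\omega_P|$ differ from their values at $\omega_0$ by factors $1+O(\beta)$. In particular $L\omega$ stays inside the cone spanned by $\nu_{f_1},\nu_{f_2}$, on which $h_y=0$. Its angles $\vartheta_i$ with $\nu_{f_i}$ satisfy $|\omega_P|\sin\vartheta_i=|\nu_{f_i}\cdot\omega|$. With a suitable numbering, therefore, $v\le a$ on the half-strip $-\lambda\vartheta_1\le\alpha\le\lambda\vartheta_2$, $t\ge0$, and $\lambda\vartheta_i\ge(1-o(1))|\nu_{f_i}\cdot\omega_0|$. For $0\le t\le\sigma$, Lemma \ref{Lstrip} gives
\[
v(\ii t)-\delta\,\eta\cdot\nu\le\big[(1+o(1))\delta_e-(\nu_e\cdot\nu-o(1))\delta\big]t.
\]
Taking $\nu=\nu_e$ proves (2). For (1), write $\nu=\sum c_e\nu_e$ with $c_e\ge0$, summed over the outline ridges through $y$. Then $h(\nu)=\sum c_eh(\nu_e)$, so $\sum c_e\le C$. Since $\sum c_e\,\nu_e\cdot\nu=1$, some $e$ has $\nu_e\cdot\nu\ge1/C$, and we use that ridge.
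\end{proof}

We turn to the beams that pass within the critical distance. To radiate them, we change the phase of $e_x$ by a term that is small near $\omega_0$ but reduces the growth in complex directions.

\begin{lemma}\label{Lbright}
Suppose that $r\to0$. Let $U$ be an open subset of $Q$ with $\omega_0\in U\subset\{|\zeta-\omega_0|\le Cr\}$. Let $\Theta$ be holomorphic on $U$, with
\[
|\Theta|\le Ca|\zeta-\omega_0|^2/r^2\ \text{ on }U,\qquad\re\Theta\le0\ \text{ on }U\cap\Sp.
\]
Put $u=\re\Theta+\eta\cdot x-h(\eta)$. Suppose that $u\le(1-c)a$ on $U$, and that the set $Z=\{\zeta\in U:u\ge-a\}$ has distance at least $cr$ from $Q\setminus U$. Then $\|(I-\Pi)(\chi e_x)\|$ is negligible for every window $\chi$ at $\omega_0$.
\end{lemma}
\begin{proof}
Since $\omega_0\in Z$, the set $U$ contains all points of $Q$ within $cr$ of $\omega_0$. Within $C\sigma$ of $\omega_0$ we have $|k\Theta|\le C\beta^2A=o(J)$. In particular, $Z$ contains $\Sp\cap\operatorname{supp}\chi$.

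Use the projection onto $\omega_0^\perp\otimes\C$ as a coordinate on $U$. By (\ref{cauchy}), the function $\psi=\chi e^{-k\Theta}$ of the real coordinate has derivatives of order $l\le J$ bounded by $e^{o(J)}\Lambda^l$. Let $\Psi$ be the entire function obtained by restricting its Fourier integral to frequencies of modulus at most $3d\Lambda$. By (\ref{tail}), $\Psi-\psi$ is negligible at real points. On $U$ we have $|\Psi|\le e^{o(J)+C\Lambda r}=e^{o(A)}$.

Choose $\phi\in C_c^\infty(U)$ with $0\le\phi\le1$, equal to $1$ near $Z$, and with gradient $O(1/r)$. Put
\[
F_0=\phi\,\Psi\,e^{k\Theta-\ii k\zeta\cdot x}.
\]
Since $|e^{k\Theta}|\le1$ on $U\cap\Sp$, the difference $F_0-\chi e_x$ is negligible on $\Sp$. Lemma \ref{Ldbar} applies with $m_0=e^{(1-c)A+o(A)}$ and $m_1=e^{-A+o(A)}$. For the resulting source $f$, both terms of the second bound in (\ref{two}) are negligible.
\end{proof}

Put $\ell=\ln(1/a)$ and fix $0<\gamma<1$. In case (P), call $\omega_0$ \emph{good} if $\ell\sqrt a\le r\le1/\ell$ and no two nonparallel facets both satisfy $|\nu_f\cdot\omega_0|<\gamma$. In case (C) every direction is good.

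\begin{theorem}\label{Tbright}
Assume {\rm(C)} or {\rm(P)}, and {\rm(\ref{regime})}. Let $\chi$ be a window at $\omega_0$. Then $\|(I-\Pi)(\chi e_x)\|$ is negligible in each of the following situations.

{\rm(1)} The ball of radius $3d\Lambda/k$ about $x$ lies in $K$.

{\rm(2)} The direction $\omega_0$ is good, $(y,\nu)$ is a regular pair and $x=y+\delta\nu$ with $0\le\delta\le\delta_*-\gamma a/r$. In case {\rm(P)} we also require that $y$ has distance at least $\gamma$ from the relative boundary of its ridge.
\end{theorem}
\begin{proof}
For (1), Fourier inversion gives
\[
\chi(\omega)e_x(\omega)=\Big(\frac k{2\pi}\Big)^d\int_{\R^d}\widehat\chi(k(x-y))e^{-\ii k\omega\cdot y}\dd y.
\]
The integral over $K$ is $Tf$ with $\|f\|\le k^C$, and the rest is negligible by (\ref{tail}). So (\ref{two}) applies.

For (2) we verify the hypotheses of Lemma \ref{Lbright}. Constants may now depend on $\gamma$. In both constructions below, $\Theta$ and $\delta|\eta|$ are $O(a)$ on $U$. Therefore
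\begin{equation}\label{onZ}
u=\re\Theta+\delta\,\eta\cdot\nu-h_y(\eta),\qquad\text{and}\quad h_y(\eta)=O(a)\ \text{ on }Z.
\end{equation}

\emph{Case (C).} Put $\rho=1/\kappa(y,\omega_0)$ and $\theta=\zeta\cdot\nu=\alpha+\ii t$. Let $\zeta'$ be the component of $\zeta$ orthogonal to $\omega_0$ and $\nu$, and let $\eta'=\im\zeta'$. With constants $\gamma_1$ and $R$ to be chosen, take
\[
U=\{\zeta\in Q:|\zeta-\omega_0|<Rr\},\qquad\Theta=-\frac{\ii\rho\theta^3}{6}-\gamma_1r(\theta^2+\zeta'\cdot\zeta').
\]
The two conditions on $\Theta$ hold because $a=r^3$.

We need two lower bounds for $h_y$. A ball of fixed radius inside $K$ touches $\partial K$ at $y$, so $h_y(\eta)\ge c(|\eta|-t)$. With (\ref{onZ}), this gives $t\ge-Cr^3$ and $|\eta'|\le Cr^2$ on $Z$. Next, $\xi=\omega_0+O(r)$ and $\xi\cdot\nu=\alpha$. By Taylor's formula for $\partial K$, the point $y-\rho\alpha\xi+s\nu$ lies on $\partial K$ for some $s=\frac12\rho\alpha^2(1+o(1))$. Since $\xi\cdot\eta=0$, we obtain
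\[
h_y(\eta)\ge st=\tfrac12\rho\alpha^2t+o(a).
\]
This cancels the term $\rho\alpha^2t/2$ of $\re\Theta$. Thus, for fixed $\gamma_1$ and $R$,
\begin{equation}\label{ub}
u\le\delta t-\frac{\rho t^3}6+\gamma_1rt^2-\gamma_1r(\alpha^2+|\zeta'|^2)+o(a)\quad\text{on }Z.
\end{equation}
The maximum of $\delta t-\rho t^3/6$ over $t\ge0$ is $a(\delta/\delta_*)^{3/2}$, and $\delta/\delta_*$ is bounded away from $1$. Hence $u\le(1-c)a$ when $\gamma_1$ is small. After division by $a$, the polynomial in (\ref{ub}) tends uniformly to $-\infty$ as $(\alpha,t,\zeta')/r\to\infty$ with $t/r\ge-1$. So $Z\subset\{|\zeta-\omega_0|\le Rr/2\}$ when $R$ is large, as required.

\emph{Case (P).} Let $y\in e=f_1\cap f_2$. If neither facet has $|\nu_{f_i}\cdot\omega_0|=r$, then both numbers are at least $\gamma$. In that event $\delta_*=o(a/r)$, and there is nothing to prove. Otherwise we may assume that
\[
\nu_{f_1}\cdot\omega_0=r,\qquad\nu_{f_2}\cdot\omega_0\le-\gamma.
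\]
Indeed, the opposite signs reduce to these by the map $g(\omega)\mapsto\overline{g(-\omega)}$, which commutes with $\Pi$ and fixes $e_x$. We then have $\nu=\nu_{f_1}+O(r)$ and $\frac\pi2\delta r\le(1-\gamma)a$.

Put $\theta=\zeta\cdot\nu_{f_1}=\alpha+\ii t$ and $w=\ln(\theta/r)$. Let $\zeta'$ be the component of $\zeta-\omega_0$ parallel to $e$, and let $\eta'=\im\zeta'$. The remaining Cartesian coordinate of $\omega_0$ has modulus at least $\gamma/2$. So $(\theta,\zeta')$ are coordinates on $Q$ in a neighborhood of $\omega_0$ of fixed size. In that neighborhood take
\[
U=\{|\re w|<R,\ -\pi/4<\im w<3\pi/4,\ |\zeta'|<Rr\},
\]
\[
\Theta=-\ii\delta(rw-\theta+r)-\frac{\gamma a}6\Big(w^2+\frac{\zeta'\cdot\zeta'}{r^2}\Big).
\]
The two conditions on $\Theta$ again hold.

Within a fixed distance of $0$, the set $K-y$ coincides with the wedge $\{z:z\cdot\nu_{f_1}\le0,\ z\cdot\nu_{f_2}\le0\}$. For $\zeta\in U$ this wedge contains the vectors $\xi-\alpha\nu_{f_1}$ and $\xi-\frac\gamma2\nu_{f_1}$, as well as all vectors parallel to $e$. Since $\xi\cdot\eta=0$,
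\[
h_y(\eta)\ge c\max\{-\alpha t,\ -t,\ |\eta'|\}.
\]
Now $a=o(r^2)$, and $|\theta|$ is comparable to $r$ on $U$. So (\ref{onZ}) shows that on $Z$ we have $\eta'=o(r)$ and $-o(1)\le\im w\le\pi/2+o(1)$. The first term of $\Theta$ has real part $\delta r\im w-\delta t$, while $\delta\,\eta\cdot\nu=\delta t+o(a)$. Using $h_y\ge0$ and $\pi^2/4<3$, we get
\[
\frac ua\le1-\frac\gamma2-\frac\gamma6\Big((\re w)^2+\frac{|\zeta'|^2}{r^2}\Big)\quad\text{on }Z.
\]
Thus $u\le(1-\gamma/2)a$. If $R^2=48/\gamma$, then $|\re w|$ and $|\zeta'|/r$ are at most $R/2$ on $Z$. Together with the bounds on $\im w$, this keeps $Z$ at distance $cr$ from $Q\setminus U$.
\end{proof}

\section{Optimal truncation number of the FMM}
In this section the beams of Section 3 are added up. The result is then evaluated for the two classes of bodies and applied to the cells of a tree.

\subsection{The trace of $\Pi$}
Put
\[
\mathcal I(\omega)=\int_{\partial K_\omega}\delta_*\dd s,
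\]
where $\mathrm ds$ is the $(n-1)$-dimensional volume on the boundary of the shadow. In case (P) we set $\mathcal I(\omega)=0$ when $r(\omega)=r_0$. In all cases $\mathcal I\le Ca/r$. We shall use the elementary bound
\begin{equation}\label{strips}
\big|\{\omega\in\Sp:|\nu_f\cdot\omega|\le s,\ |\nu_{f'}\cdot\omega|\le s'\}\big|\le Css'
\end{equation}
for nonparallel facets $f,f'$. The integral $\int_{\Sp}(a/r)\dd\omega$ is comparable to $a^{2/3}$ in case (C) and to $a\ell$ in case (P).

\begin{lemma}\label{Ltrace}
In the regime {\rm(\ref{regime})},
\[
M(k,A)=\Big(\frac k{2\pi}\Big)^n\bigg[V_n|\partial K|+\int_{\Sp}\mathcal I\dd\omega+o\Big(\int_{\Sp}\frac ar\dd\omega\Big)\bigg].
\]
\end{lemma}
\begin{proof}
(1) \emph{Directions and foci.} Choose a maximal family of disjoint caps with centers $\omega_j$ and radii $\sigma_j/4$, where $\sigma_j=\beta r(\omega_j)$. In case (P), take the centers not parallel to any facet. Since $r$ is $1$-Lipschitz, the caps of radii $\sigma_j$ cover $\Sp$. So there is a partition of $\Sp$ into sets $S_j$, each lying between the two caps about $\omega_j$. Note that $|S_j|\ge k^{-C}$. Let $\chi_j$ be a window at $\omega_j$ equal to $1$ on $S_j$.

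Let $\Sigma_j$ be the union of the \emph{cone} $\{\tau y:0\le\tau\le1\}$ and the \emph{collar} $\{y+\delta\nu:\delta>0\}$, where $(y,\nu)$ ranges over the contact pairs of $\omega_j$. The cone lies over the shadow and the collar over its complement. Together they form the graph of a bounded Lipschitz function on $\omega_j^\perp$. Let $\mathbf n$ be its unit normal with $\mathbf n\cdot\omega_j>0$.

The following area bounds are uniform in $j$. The part $\tau\ge1-s$ of the cone has area $O(s)$. In case (C) the collar is parametrized by $(\nu,\delta)\mapsto\nabla h(\nu)+\delta\nu$, with Jacobian $O((1+\delta)^{n-1})$. In case (P) it is a union of boundedly many orthogonal products of a face of dimension $n-i$ with a cone of dimension $i$, $1\le i\le n$. The pieces with $i\ge2$ have area $O(s^2)$ in $\delta\le s\le1$.

(2) \emph{The flux identity.} Write $\mathcal Eg(x)=\langle g,e_x\rangle=\int_{\Sp}g(\omega)e^{\ii k\omega\cdot x}\dd\omega$. For $F$ in the range of $\Pi$, put $g_1=\chi_jF$ and $g_2=1_{S_j}F$. The vector field
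\[
X=\tfrac12\Big(\mathcal E(\omega g_1)\overline{\mathcal Eg_2}+\mathcal Eg_1\overline{\mathcal E(\omega g_2)}\Big)
\]
is divergence free, because $(\omega+\omega')\cdot(\omega-\omega')=0$ for $\omega,\omega'\in\Sp$. It decays rapidly in every slab $|x\cdot\omega_j|\le C$, since $g_1$ is smooth and supported near $\omega_j$. Its fluxes through $\Sigma_j$ and through $\omega_j^\perp$ are therefore equal. By Plancherel's formula, the latter is $(2\pi/k)^n\langle g_1,g_2\rangle=(2\pi/k)^n\int_{S_j}|F|^2$. Sum over $j$ and over an orthonormal basis of the range of $\Pi$, and take complex conjugates. This gives the exact formula
\begin{equation}\label{flux}
M(k,A)=\Big(\frac k{2\pi}\Big)^n\sum_j\int_{\Sigma_j}m_j\dd S,
\end{equation}
\[
m_j(x)=\tfrac12\,\mathbf n\cdot\Big[\big\langle\Pi(\omega\chi_je_x),1_{S_j}e_x\big\rangle+\big\langle\Pi(\chi_je_x),\omega1_{S_j}e_x\big\rangle\Big].
\]
By the Cauchy--Schwarz inequality, $|m_j|\le C|S_j|$ everywhere. Where Theorem \ref{Tdark} applies, $m_j$ is negligible. Where Theorem \ref{Tbright} applies, $m_j=\int_{S_j}\mathbf n\cdot\omega\dd\omega$ up to a negligible error.

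(3) \emph{The cones.} Write $r_j=r(\omega_j)$. By (\ref{par}), Theorem \ref{Tbright}(1) applies on the cone outside a set of area $o(a/r_j)$. Let $\nu$ denote the outer normal of $\partial K$. By the divergence theorem, the integral of $\mathbf n$ over the cone equals that of $\nu$ over the part of $\partial K$ where $\nu\cdot\omega_j>0$. So the cone contributes
\[
\int_{S_j}\int_{\{\nu\cdot\omega_j>0\}}\nu\cdot\omega\dd S\dd\omega+o(|S_j|a/r_j)
\]
to the sum in (\ref{flux}). If $\omega\in S_j$, and $\nu\cdot\omega$ and $\nu\cdot\omega_j$ have different signs, then both are at most $\sigma_j$ in modulus. This forces $r_j=r_0$. Hence replacing the condition $\nu\cdot\omega_j>0$ by $\nu\cdot\omega>0$ changes the sum over $j$ by at most
\[
\int_{\partial K}\int_{|\nu\cdot\omega|\le\beta r_0}|\nu\cdot\omega|\dd\omega\dd S=O(\beta^2r_0^2),
\]
which is an admissible error. After the replacement, the double integrals add up to $\int_{\partial K}\int_{\Sp}\max\{\nu\cdot\omega,0\}\dd\omega\dd S=V_n|\partial K|$.

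(4) \emph{The collars.} Fix $\gamma$. The implied constants in this step do not depend on it. By Theorem \ref{Tdark}(1), the part $\delta\ge C_0a/r_j$ of the collar contributes a negligible amount. So every collar contributes $O(|S_j|a/r_j)$.

Suppose that $\omega_j$ is good. The points with $\delta\le C_0a/r_j$ that are covered by neither Theorem \ref{Tdark}(2) nor Theorem \ref{Tbright}(2) have area $O(\gamma a/r_j)$. Where the latter applies, $m_j=|S_j|(\mathbf n\cdot\omega_j+o(1))$, and $\mathbf n\cdot\omega_j\dd S$ is the projected area element $(1+O(\delta))\dd s\dd\delta$. Thus the collar contributes
\[
|S_j|\big(\mathcal I(\omega_j)+O(\gamma a/r_j)\big).
\]
Moreover, $\mathcal I=\mathcal I(\omega_j)+o(a/r_j)$ on $S_j$. In case (C) this holds because $a^{-2/3}\mathcal I$ is a fixed continuous function. In case (P) the outline ridges do not change on $S_j$, while their projected volumes and the numbers $\delta_e$ change by factors $1+O(\beta)$.

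It remains to bound $\sum|S_j|a/r_j$ over the directions that are not good. Those with $r_j<\ell\sqrt a$ or $r_j>1/\ell$ give $O(a\ln\ell)$. The others give $O(\gamma a\ell)$ by (\ref{strips}). Altogether, the collars contribute $\int_{\Sp}\mathcal I\dd\omega+O(\gamma\int_{\Sp}(a/r)\dd\omega)$. Since $\gamma$ is arbitrary, the lemma follows.
\end{proof}

\subsection{The excess bandwidth formulas}
We can now prove the main results. In both, $d\ge2$, $n=d-1$, and $K$ and $D_0>0$ are fixed.

\begin{theorem}\label{TC}
Let $K\subset\R^d$ be a convex body whose boundary is $C^2$ with positive principal curvatures. As $k\to\infty$ with $A/\ln k\to\infty$ and $A/k\to0$,
\[
N(k,e^{-A})=\frac{V_n|\partial K|}{(2\pi)^n}k^n+(1+o(1))\frac{(3A)^{2/3}k^{n-2/3}}{2(2\pi)^n}\int_{\partial K}\int_{\Sp_y}\kappa(y,\omega)^{2/3}\dd\omega\dd S(y),
\]
where $\Sp_y$ is the sphere of unit tangent vectors at $y$.
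\end{theorem}
\begin{proof}
Replacing $k$ by $k+O(1)$ and $A$ by $A+O(\ln k)$ does not affect the formula. By Lemma \ref{Lred} it suffices to prove it for $M(k,A)$, and by Lemma \ref{Ltrace} we only have to integrate $\mathcal I$.

Parametrize $\partial K$ and $\partial K_\omega$ by their normals $\nu$. The area element of $\partial K$ is $\det W^{-1}\dd\nu$. The support function of $K_\omega$ is the restriction of $h$ to $\omega^\perp$. So the density of $\mathrm ds$ is the minor of $W^{-1}$ on $\{\nu,\omega\}^\perp$, which equals $\kappa(y,\omega)\det W^{-1}$ by Cramer's rule. Interchanging the order of integration over the orthonormal pairs $(\omega,\nu)$, we get from (\ref{crit})
\[
\int_{\Sp}\mathcal I\dd\omega=\frac{(3a)^{2/3}}2\int_{\partial K}\int_{\Sp_y}\kappa^{-1/3}\,\kappa\dd\omega\dd S.\qedhere
\]
\end{proof}

\begin{theorem}\label{TP}
Let $K\subset\R^d$ be a convex polytope with nonempty interior, and let $E$ be the total $(d-2)$-dimensional volume of its faces of dimension $d-2$. As $k\to\infty$ with $A/\ln k\to\infty$ and $A/k\to0$,
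\[
N(k,e^{-A})=\frac{V_n|\partial K|}{(2\pi)^n}k^n+(1+o(1))\frac{2|\Sp|E}{\pi^2(2\pi)^n}\,k^{n-1}A\ln\frac kA.
\]
\end{theorem}
\begin{proof}
Again it suffices to integrate $\mathcal I$. Fix a ridge $e=f_1\cap f_2$. Let $\omega_P$ be the projection of $\omega$ onto the plane of $\nu_{f_1},\nu_{f_2}$, and let $\lambda=|\omega_P|$. The ridge is on the outline when $\omega_P$ lies in one of two opposite sectors, of opening less than $\pi$. If $\vartheta_1,\vartheta_2$ are the angles from $\omega_P$ to the sides of its sector, then $|\nu_{f_i}\cdot\omega|=\lambda\sin\vartheta_i$. The projection of $e$ onto $\omega^\perp$ has volume $\lambda|e|$. So, where $r>r_0$, the ridge contributes
\[
\frac{2a|e|}{\pi}\Big(\frac1{\sin\vartheta_1}+\frac1{\sin\vartheta_2}\Big)
\]
to $\mathcal I(\omega)$. On $\Sp$ the polar angle of $\omega_P$ is uniformly distributed and independent of $\lambda$, and $\ln\lambda$ is integrable. Integrating the $i$th term over the part of one sector where $\lambda\sin\vartheta_i>\sqrt a$ therefore gives
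\[
\frac{2a|e|}\pi\cdot\frac{|\Sp|}{2\pi}\Big(\frac\ell2+O(1)\Big).
\]
By (\ref{strips}), removing the strips $|\nu_f\cdot\omega|\le\sqrt a$ of the facets not parallel to $f_i$ changes this by $O(a^{3/2}\ell)$. There are two terms and two sectors for each ridge. Hence $\int_{\Sp}\mathcal I\dd\omega=2\pi^{-2}|\Sp|Ea\ell+O(a)$.
\end{proof}

In 2-D the leading term is $k|\partial K|/\pi$. The second terms for a curved boundary and for a polygon with $m$ vertices are, respectively,
\[
\frac{(3A)^{2/3}k^{1/3}}{2\pi}\int_{\partial K}\kappa^{2/3}\dd S\qquad\text{and}\qquad\frac{2m}{\pi^2}A\ln\frac kA.
\]
The latter does not depend on the lengths of the sides or on the angles.

\subsection{Application to the cells of a tree}
For a disc or a ball of radius $R$, Theorem \ref{TC} gives $2kR+(3A)^{2/3}(kR)^{1/3}$ and $(kR)^2+(3A)^{2/3}(kR)^{4/3}$, respectively. To second order these equal $2p+1$ and $(p+1)^2$, with $p$ as in (\ref{ebf}). Thus, in the regime (\ref{regime}), no choice of expansion functions can improve the constant in the classical formula on a ball.

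The cells of a quadtree or an octree are squares or cubes. Suppose that a truncated Graf or Gegenbauer series about the center of such a cell satisfies (\ref{defN}). Its far-field error is rotation invariant, so it is at most $\varepsilon$ for all sources in the circumscribed ball. The lower bound in Lemma \ref{Lred} uses only the far field. Hence the series has at least as many terms as Theorem \ref{TC} requires for that ball. Table 1 compares this with Theorem \ref{TP}.
\begin{center}
Table 1. First two terms of the truncation number in the regime (\ref{regime}).\\[1ex]
{\renewcommand{\arraystretch}{2}
\begin{tabular}{|c|c|c|}\hline
cell & optimal expansion & lower bound for the classical series\\\hline
$[-1,1]^2$ & $\dfrac{8k}\pi+\dfrac8{\pi^2}A\ln\dfrac kA$ & $2\sqrt2\,k+(3A)^{2/3}(\sqrt2\,k)^{1/3}$\\\hline
$[-1,1]^3$ & $\dfrac{6k^2}\pi+\dfrac{48}{\pi^3}kA\ln\dfrac kA$ & $3k^2+(3A)^{2/3}(\sqrt3\,k)^{4/3}$\\\hline
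\end{tabular}}
\end{center}
The ratio of the second terms is of order $a^{1/3}\ln(1/a)$, which tends to zero. For these cells, the fractional power in (\ref{ebf}) is therefore caused by the use of cylindrical or spherical waves.

The spaces $\overline{\mathcal V}$ from the proof of Lemma \ref{Lred} can also be used along a translation chain, by the usual argument for nested bases \cite{Bor}. Let $P_K$ be the orthogonal projection of $L^2(K)$ onto this space, let $K'$ be a son of $K$, and put $g=G(x-\cdot)$. Then
\[
\|g-P_{K'}P_Kg\|_{L^2(K')}\le\|g-P_{K'}g\|_{L^2(K')}+\|g-P_Kg\|_{L^2(K)},
\]
so the $L^2$ errors of successive levels at most add up.

\section{Conclusion and discussion}
We have determined the first two terms of the optimal truncation number of the Helmholtz kernel for $\ln k\ll\ln(1/\varepsilon)\ll k$, in every dimension, for convex $C^2$ bodies with positive curvatures and for convex polytopes. The first term measures the lines that meet the body. The second measures the lines that miss it by less than the critical distance (\ref{crit}). Neither term depends on $D_0$. In this regime, a larger fixed separation between a cell and its targets thus gives no saving to second order.

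The results are asymptotic, and we have not given a rate for the $o(1)$ terms. The proofs lose fixed powers of $k$ in the error, which is why $A/\ln k\to\infty$ is assumed. For fixed $\varepsilon$, the theorems give only upper bounds, by monotonicity. The results also concern the number of terms and not the cost of the translations, whose matrices in the optimal bases are in general dense. Fast translations in these bases, nonconvex cells and Maxwell's equations are not treated here.

\end{document}
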